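# STOCHASTIC APPROXIMATION OF REGIONAL MINIMA OF HÖLDER FUNCTIONS ON HÖLDER DOMAINS

Claude

*Autonomous unpublished manuscript*

A modification of Fabian's sign method is shown to approach, with probability one, a *regional minimum*: a connected component of a sublevel set on which the function is constant. With one explicit, piecewise constant choice of gains, this holds for every Hölder continuous function on every compact set with Hölder boundary, and for independent errors with an arbitrary common distribution. Fabian's own signs can be kept if the function has a Lipschitz derivative and the errors have a density of bounded variation.

**1. Introduction.** We seek a minimum of a function $R$ on a subset $\mathbf X$ of the Euclidean space $E_q$, when each evaluation of $R$ carries a random error. In 1960 V. Fabian [10] studied the recursion

$$X_{n+1}=X_n+\frac{a_n}{c_n}Y_n,\qquad Y_n^{(i)}=\operatorname{sign}\bigl(Z^{(i)}_{n,-}-Z^{(i)}_{n,+}\bigr).\tag{1.1}$$

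Here $Z^{(i)}_{n,-}$ and $Z^{(i)}_{n,+}$ are observations of $R(X_n)$ and $R(X_n+c_n\Delta_i)$, and $\Delta_i$ is the $i$-th coordinate vector. His general convergence theorem [10, (5.2)] gives the following result [10, (8.4)].

(1.2) **Theorem.** (Fabian.) *Let $R\ge0$ have a bounded second derivative on $E_q$, and let the errors be independent with a common bounded continuous density. Suppose that*

$$c_n\to0,\qquad \sum a_n=\infty,\qquad \sum a_nc_n^2<\infty,\qquad \sum a_n^2/c_n^2<\infty .$$

*Then with probability one $R(X_n)$ converges, either to a stationary value of $R$ or to the limit of $R$ along a sequence tending to infinity.*

Fabian closed his paper with two questions [10, (9.3)]. When can stationary points be replaced by local minima? What can be done if $R$ is defined only on a subset of $E_q$, with the minimum possibly on the boundary?

Later work answers these questions under assumptions on the structure of the problem. Bertsekas and Tsitsiklis [3] proved that the derivative tends to zero along the whole sequence for gradient methods with errors. Nevel'son and Has'minskii [17], Pemantle [18] and Mertikopoulos et al. [16] excluded limits at which the second derivative has a negative eigenvalue. Karatapanis [13] showed that at degenerate points in dimension one the outcome depends on the gains.

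Constrained problems were treated by Kushner and Clark [14], and non-smooth tame functions by Davis et al. [7]; the limits obtained there are stationary points. Local minima are reached if all other stationary points are "active strict saddles" [4], [6], [19]. For attraction by non-minimizing points of semialgebraic functions see [15].

Annealing [11], [12] finds the absolute minimum, but in probability only. Methods that keep sampling a region of fixed size can find local or absolute minima [1], [21], but they are not local recursions like (1.1). The work closest in spirit to ours is that of Zhang, Liang and Charikar [20], who bound the time at which a Langevin algorithm first hits an approximate local minimum.

We treat both questions together, assuming nothing about the stationary points.

(1.3) **Definition.** A set $B\subset\mathbf X$ is a *regional minimum* of $R$ at the level $\ell$ if it is a connected component of $\{x\in\mathbf X;\ R(x)\le\ell\}$ and $R=\ell$ on $B$.

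Thus one cannot descend from $B$ without first climbing. This is the continuous form of the local minima used by Hajek [12]. If $\mathbf X$ is compact and the sublevel set has finitely many components, every point of $B$ is a local minimum in the usual sense. For any continuous $R$ on a compact set, $\ell$ lies in the closure of the set of local minimum values (Note (4.3)).

(1.4) **Theorem.** *Use the standard gains of* (2.2), *which depend only on $q$. Let the errors of all $2q$ observations of all steps be independent and identically distributed. In each of the following cases, with probability one, $R(X_n)$ converges and all limit points of $X_n$ lie in one regional minimum of $R$.*

(a) *$\mathbf X=E_q$; $R\ge0$ has a Lipschitz derivative and bounded sublevel sets; the errors have a density of bounded variation; the procedure is* (1.1).

(b) *$\mathbf X$ is compact with Hölder boundary; $R$ is the restriction of a function with Lipschitz derivative; the errors and signs are as in* (a); *steps that come too near the boundary are cancelled by the rule* (2.3.1).

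(c) *$\mathbf X$ and the rule are as in* (b); *$R$ is any Hölder continuous function; the distribution of the errors is arbitrary; the signs are those of* (6.1.1).

In (c) neither differentiability, tameness, a Sard condition, convexity nor a constraint qualification is assumed. I know of no earlier almost sure result of this kind, even for general $C^\infty$ functions.

The price is a special choice of gains, for which $\sum a_n^2/c_n^2=\infty$, and $2q$ observations per step instead of $q+1$. Convergence of $X_n$ to a single point is not asserted. Section 7 shows that, for these gains, the limit need not be a local minimum in the usual sense even if $R\in C^\infty$. It also shows that, for $q\ge2$, Hölder continuity in (c) cannot be replaced by mere continuity.

The idea is that (1.1) is nearly a reversible random walk at the temperature $a_n/c_n^2$. We hold this temperature constant for a long stage and then lower it abruptly. At the end of a stage the walk is unlikely to be at a point from which a descent is possible after only a small climb. After the drop in temperature, only such small climbs remain possible.

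Several tools are borrowed: comparison with a reversible process through relative entropy [5], small Fisher information as a form of stationarity [2], path estimates for Dirichlet forms [8], and smoothing by random shifts [9].

Section 2 contains the assumptions, section 3 the study of one stage, and section 4 the general convergence theorem. Sections 5 and 6 apply it and prove Theorem (1.4).

**2. Some notations and basic assumptions.** We write $DV$ for the gradient of $V$, and $\mathbf E_n$ for the expectation given everything observed before the $n$-th step. The letter $C$ denotes constants independent of the stage and the step. A *modulus* is a continuous, concave, non-decreasing function $\omega$ with $\omega(0)=0$.

(2.1) **Assumption.** The set $\mathbf X$ is non-empty and compact, and has a Hölder boundary with exponent $\nu\in(0,1]$. That is, near each boundary point, in suitable orthogonal coordinates, $\mathbf X$ coincides with $\{x^{(q)}\ge h(x^{(1)},\dots,x^{(q-1)})\}$ for a $\nu$-Hölder function $h$.

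Convex bodies and compact Lipschitz domains satisfy this assumption, and cusps are allowed.

(2.2) **The gains.** Let $T_m$ and $\rho_m$ be negative integral powers of $2$ such that

$$\rho_m\le T_m,\qquad \rho_{m+1}\le\tfrac12\rho_m,\qquad T_{m+1}\log_2(1/\rho_{m+1})\le T_m .\tag{2.2.1}$$

Then $\sum\rho_m<\infty$, $T_{m+1}\le\frac12T_m$ and $T_m\log(1/\rho_m)\to0$. The steps are divided into consecutive *stages*. The $m$-th stage has $L_m=\rho_m^{-10q-20}$ steps, during which

$$c_n=\rho_m^{4q+8},\qquad a_n=T_mc_n^2 .$$

Put $H_m=\rho_m^{-2q-5}$. When a stage is fixed we omit the indices and write $s=a_n/c_n=Tc$. Then $\rho/s$ and $L$ are even integers, and

$$Lc^2=\rho^{-2q-4}=\rho H,\qquad \sqrt L\,c^2H=\rho^{q+1}.\tag{2.2.2}$$

The *standard gains* are given by $T_m=2^{-m^2}$, $\rho_m=2^{-m^3}$. For them $c_n=n^{-2/5+o(1)}$ and $a_n=n^{-4/5+o(1)}$. Moreover $\rho_m^{\lambda}=O(T_m)$ for every $\lambda>0$.

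(2.3) **The process.** Let $\mathbf X[r]$ be the set of centres of closed balls of radius $r$ contained in $\mathbf X$, and put $r_m=4\sqrt q\,\rho_m$. The *cells* of the $m$-th stage are the half-open dyadic cubes of side $\rho_m$. A cell is *admissible* if its closure meets $\mathbf X[r_m]$. Let $\mathbf X_m$ be the union of the admissible cells. Then $\mathbf X_m\subset\mathbf X[3\sqrt q\,\rho_m]\subset\mathbf X_{m+1}$.

Given random vectors $Y_n\in\{-1,1\}^q$, we put, during the $m$-th stage,

$$X_{n+1}=\begin{cases}X_n+sY_n&\text{if this point lies in }\mathbf X_m,\\ X_n&\text{otherwise.}\end{cases}\tag{2.3.1}$$

The process may begin with any stage $m_0$, at a given point $X_1\in\mathbf X_{m_0}$. Every interior point of $\mathbf X$ is a possible start for large $m_0$. We denote by $\xi_m$ the position at the end of the $m$-th stage.

(2.4) **Definition.** Fix a constant $K$. We say that during a stage the signs *follow a function $V$ on a set $S$* if the following two conditions hold.

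(a) On the closed ball of radius $\sqrt q\,\rho$ about any point of $S$, we have $\|DV\|^2\le KH$, and $DV$ is Lipschitz with constant $KH$.

(b) Whenever $X_n\in S$, the components of $Y_n$ are conditionally independent given the past, and

$$\bigl\|\mathbf E_nY_n+\tfrac c2DV(X_n)\bigr\|\le Kc^2H .$$

(2.5) **Assumption.** The function $f$ on $\mathbf X$ has a modulus of continuity $\omega$ with $\omega(\rho_m^{\nu^2})\le KT_m$ for all $m$. During the $m$-th stage the signs follow a non-random function $V_m$ on $\mathbf X_m$, and $|V_m-f|\le KT_m$ on $\mathbf X_m$.

By concavity of $\omega$, the values of $f$ at two points at distance $O(\rho_m^{\nu^2})$ differ by $O(T_m)$. In particular this is so within a cell.

**3. The behaviour during one stage.** Fix a stage. For an admissible cell $Q$, let $f(Q)$ be the value of $f$ at its centre. Let $A\ge1$. We call $Q'$ *$A$-accessible* from $Q$ if the two are joined by a sequence of admissible cells $Q''$ with $f(Q'')\le f(Q)+AT$, consecutive cells having a common face. Put

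$$Z_A(Q)=\sum_{Q'}e^{(f(Q)-f(Q'))/T},$$

the sum being over the cells $A$-accessible from $Q$.

(3.1) **Theorem.** *For all large $m$ the following statements hold conditionally on the past at the beginning of the $m$-th stage.*

(i) *Suppose that the stage begins in a set $S$, that* (2.3.1) *is used with $S$ in place of $\mathbf X_m$, and that the signs follow $V$ on $S$. Then with probability at least $1-C\rho$,*

$$V(X_{n'})\le V(X_n)+CT\log(1/\rho)\tag{3.1.1}$$

*for all $n\le n'$ from the beginning to the end of the stage. Here $C$ and the threshold for $m$ do not depend on $S$, $V$ or the starting point.*

(ii) *Under Assumptions* (2.1) *and* (2.5), *for every family $\mathcal Q$ of admissible cells,*

$$P\Bigl(\xi_m\in\bigcup\mathcal Q\Bigr)\le C_A\Bigl(\rho+\sum_{Q\in\mathcal Q}\frac1{Z_A(Q)}\Bigr).\tag{3.1.2}$$

The proof needs three lemmas. For $x\in S$ and $\sigma\in\{-1,1\}^q$ put

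$$w(x,\sigma)=\exp\Bigl(-\frac{V(x)+V(x+s\sigma)}{2T}\Bigr),\qquad \pi_0(x)=\sum_\sigma w(x,\sigma).$$

The *reference walk* obeys the same rule as $X_n$ and has the same starting point $x_0$. At $x$ it chooses the sign vector $\sigma$ with probability $w(x,\sigma)/\pi_0(x)$. Let $\Pi$ be its transition matrix. Since $w(x,\sigma)=w(x+s\sigma,-\sigma)$, the walk is reversible with respect to $\pi_0$.

(3.2) **Lemma.** *For large $m$, the ratio $\pi_0(x)/(2^qe^{-V(x)/T})$ lies between $\frac12$ and $2$, and $w(x,\sigma)/\pi_0(x)\ge2^{-q-1}$. The laws of the process and of the reference walk during the stage differ by at most $C\rho$ in total variation.*

Proof. Since $s/T=c$ and $s^2/T\le c^2$, condition (2.4a) gives

$$e^{V(x)/T}w(x,\sigma)=1-\tfrac c2\langle\sigma,DV(x)\rangle+O(c^2H),$$

where $c^2H\to0$. Summing over $\sigma$ we obtain the first two assertions, and also

$$\frac{w(x,\sigma)}{\pi_0(x)}=2^{-q}\Bigl(1-\tfrac c2\langle\sigma,DV(x)\rangle+O(c^2H)\Bigr).$$

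By (2.4b), the conditional probability of $Y_n=\sigma$ is $2^{-q}\prod_i(1+\sigma^{(i)}\mathbf E_nY_n^{(i)})$, which has the same expansion at $x=X_n$. The position $X_n$ is determined by $x_0$ and the preceding signs of the stage. Hence the expansion persists if we condition on these signs only.

The relative entropy of the two conditional laws is at most their $\chi^2$-distance, which is $O(c^4H^2)$. By the chain rule for relative entropy and Pinsker's inequality, the total variation distance over the stage is $O(\sqrt L\,c^2H)$. Now use (2.2.2). ∎

(3.3) **Lemma.** *Let $\Pi$ be a transition matrix on a finite set, reversible with respect to a probability $\pi\ge e^{-\Lambda}$, where $\Lambda\ge1$. Let $L>0$ be even and $\mu=\Pi^L(x_0,\cdot)$. Then there is a function $u$ such that*

$$\mu\le\pi u^2,\qquad \sum\pi u^2=3,\qquad \sum_{x,y}\pi(x)\Pi(x,y)\bigl(u(x)-u(y)\bigr)^2\le\frac{C\Lambda^3}{L},$$

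*with an absolute constant $C$.*

Proof. We first show that

$$\sum_x|\mu(x)-\mu\Pi^2(x)|\le C\Lambda^2/L .\tag{3.3.1}$$

Put $J=L/2$ and $r=\lceil\Lambda\rceil$. The claim is trivial if $J<16r$, so let $J\ge16r$.

Take a function $\psi$ with $|\psi|\le1$, and expand it in an orthonormal basis of eigenfunctions $e_i$ of $\Pi$ in $L^2(\pi)$. For integers $j\ge1$ we get $\Pi^{2j}\psi(x_0)=F(j)$, where

$$F(t)=\sum_i\beta_ie^{-\lambda_it},\qquad\lambda_i\ge0 .$$

Since $\sum_ie_i(x_0)^2=1/\pi(x_0)$, Schwarz's inequality gives $\sum|\beta_i|\le e^{\Lambda/2}$. Therefore $|F^{(k)}(t)|\le e^{\Lambda/2}k!\,t^{-k}$ for $t>0$. Also $|F|\le1$ at positive integers.

Put $h=\lfloor J/(8r)\rfloor$, so that $h\ge2$ and $h\ge J/(16r)$. Interpolate $F$ by a polynomial at the nodes $J+jh$, $|j|\le r$. At the point $J+1$, with $v=1/h$, the Lagrange coefficient of the node with index $j\ne0$ has absolute value

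$$\frac{v\prod_{i=1}^r(i^2-v^2)}{|j-v|\,(r+j)!\,(r-j)!}\le2v .$$

The coefficients of all nodes add up to $1$. Hence the interpolated value differs from $F(J)$ by at most $8r/h\le128r^2/J$. The error of interpolation is at most

$$e^{\Lambda/2}(J/2)^{-2r-1}(rh)^{2r}\le e^{\Lambda/2}16^{-r}\cdot2/J\le2/J .$$

Thus $|F(J+1)-F(J)|\le C\Lambda^2/L$ for every $\psi$, which is (3.3.1).

Now put $g=1+(\mu+\mu\Pi)/\pi$ and $u=\sqrt g$. The first two assertions are clear, and $1\le g\le3e^\Lambda$. The measure $\pi g$ satisfies $\pi g-(\pi g)\Pi=\mu-\mu\Pi^2$. By reversibility and (3.3.1),

$$\frac12\sum_{x,y}\pi(x)\Pi(x,y)\bigl(g(x)-g(y)\bigr)\log\frac{g(x)}{g(y)}=\sum_x(\mu-\mu\Pi^2)(x)\log g(x)\le\frac{C\Lambda^3}L .$$

It remains to use the inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$. ∎

The reference walk lives on the lattice $\Gamma$ of the points $x_0+sz$, where the coordinates of $z$ are all even or all odd integers. Two points are *neighbours* if they differ by $s\sigma$ for a sign vector $\sigma$. As $\rho/s$ is even, every cell contains the same number $N$ of points of $\Gamma$. Put

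$$\|u\|_Q^2=N^{-1}\sum_{x\in Q\cap\Gamma}u(x)^2 .$$

(3.4) **Lemma.** *Let the cells $Q$ and $Q'$ have a common face. Let $\mathcal D$ be the sum of $(u(x)-u(y))^2$ over the pairs of neighbours in $(Q\cup Q')\cap\Gamma$. Then*

$$\bigl(\|u\|_Q-\|u\|_{Q'}\bigr)^2\le C(\rho/s)^2\,\mathcal D/N .$$

Proof. The even points of the box $Q\cup Q'$ form a rectangular grid of mesh $2s$, with at most $\rho/s$ points on a side. Two adjacent points of this grid have a common neighbour in the box. Hence the sum of squared increments of $u$ over the edges of the grid is at most $C\mathcal D$.

Let $\bar u$ be the mean of $u$ over the grid. The Poincaré inequality for a rectangular grid bounds $\sum(u-\bar u)^2$ over the even points by $C(\rho/s)^2\mathcal D$. The box splits into cubes of side $2s$, each containing one even and one odd point, and these two are neighbours. So the same bound holds for the sum over all points. Consequently $\|u\|_Q$ and $\|u\|_{Q'}$ both differ from $|\bar u|$ by at most $C(\rho/s)\sqrt{\mathcal D/N}$. ∎

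(3.5) Proof of Theorem (3.1). By Lemma (3.2) it suffices to consider the reference walk.

(i) Reversibility gives

$$\Pi^j(x,y)\le\pi_0(y)/\pi_0(x)\le4e^{-(V(y)-V(x))/T}.$$

At most $(2L+1)^q$ points can be reached from $x$ in at most $L$ steps. So the probability that $V$ increases by more than $b$ between some two moments of the stage is at most $4L^2(2L+1)^qe^{-b/T}$. As $L$ is a fixed power of $1/\rho$, this is at most $\rho$ for $b=CT\log(1/\rho)$.

(ii) Let $\pi$ be $\pi_0$ normalized on $\Gamma\cap\mathbf X_m$. By Lemma (3.2) and Assumption (2.5), for $x\in Q\cap\Gamma$ the number $\pi(x)$ lies within constant factors of $p(Q)/N$, where

$$p(Q)=e^{-f(Q)/T}\Big/\sum_{Q''\text{ admissible}}e^{-f(Q'')/T}.$$

The function $f$ is bounded, there are at most $Cs^{-q}$ states, and $\log(1/s)\le C\log(1/\rho)\le C/T$. Therefore Lemma (3.3) applies with $\Lambda=C/T$. Let $\mu$ and $u$ be as in that lemma.

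Fix $Q$. Among the cells $A$-accessible from $Q$, let $Q'$ have the least $\|u\|_{Q'}$. Then

$$p(Q)Z_A(Q)\|u\|_{Q'}^2\le\sum_{Q''}p(Q'')\|u\|_{Q''}^2\le C .$$

Join $Q$ to $Q'$ by a sequence of distinct cells as in the definition of accessibility. It has at most $C\rho^{-q}$ members. For neighbours $x,y$ in these cells, $\pi(x)\Pi(x,y)\ge p(Q)/(C_AN)$. Each pair of neighbours lies in at most two unions of consecutive cells. Lemmas (3.3) and (3.4) and Schwarz's inequality now give

$$p(Q)\bigl(\|u\|_Q-\|u\|_{Q'}\bigr)^2\le C_A\,\rho^{-q}\Bigl(\frac\rho s\Bigr)^2\frac1{T^3L}=C_A\frac{\rho^{q+6}}{T^5}\le C_A\rho^{q+1}.$$

Hence

$$\mu(Q)\le Cp(Q)\|u\|_Q^2\le \frac{C}{Z_A(Q)}+C_A\rho^{q+1}.$$

There are at most $C\rho^{-q}$ admissible cells, so summation gives (3.1.2). ∎

**4. The convergence theorem.** The regularity of the boundary is used only through the following lemma.

(4.1) **Lemma.** *Under Assumption* (2.1) *there is a $C_0\ge1$ such that, for small $r$ and $\varepsilon=C_0r^\nu$:*

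(a) *every point of $\mathbf X$ is within distance $\varepsilon$ of $\mathbf X[r]$;*

(b) *any two points of $\mathbf X[r]$ at distance at most $3\varepsilon$ are joined in $\mathbf X[r]$ by a polygon of diameter $O(r^{\nu^2})$.*

Proof. By compactness there is a $d>0$ such that every ball of radius $d$ with centre in $\mathbf X$ lies either in $\mathbf X$ or in one of finitely many of the neighbourhoods from (2.1). In the first case the assertions are obvious at the centre of the ball.

In the second case call $x^{(q)}-h(x^{(1)},\dots,x^{(q-1)})$ the height of $x$. Over a distance $t\le1$ the height changes by at most $C_0t^\nu$. Thus points of height at least $\varepsilon$ belong to $\mathbf X[r]$, and raising a point of $\mathbf X$ by $\varepsilon$ proves (a).

Raising a point of $\mathbf X[r]$ keeps it in $\mathbf X[r]$. To prove (b), raise both points by $\varepsilon+C_0(3\varepsilon)^\nu$ and join them by a segment. The points of this segment have height at least $\varepsilon$. ∎

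(4.2) **Theorem.** *Let the gains be as in* (2.2), *let $X_n$ be defined by* (2.3.1), *and let Assumptions* (2.1) *and* (2.5) *hold. Then with probability one $f(X_n)$ converges to a limit $\ell$, and all limit points of $X_n$ lie in one regional minimum of $f$ at the level $\ell$.*

Proof. By Theorem (3.1i) and the Borel–Cantelli lemma, (3.1.1) holds almost surely in all late stages. Since $|V_m-f|\le KT_m$, it holds with $f$ in place of $V_m$, with a larger $C$. By (2.2.1),

$$\sum_{j>m}T_j\log_2(1/\rho_j)\le\sum_{j\ge m}T_j\le2T_m .$$

So for all large $m$, and all $n\le n'$ from the end of the $m$-th stage onwards,

$$f(X_{n'})\le f(X_n)+CT_m .\tag{4.2.1}$$

This gives $\limsup f(X_n)\le\liminf f(X_n)$. Thus the limit $\ell$ exists, and $\ell\le f(\xi_m)+CT_m$ for large $m$.

For an integer $A$, call an admissible cell $Q$ *$A$-drained* if some cell $Q'$ with $f(Q')\le f(Q)-1/A$ is $A$-accessible from it. For such a cell $Z_A(Q)\ge e^{1/(AT_m)}$. This exceeds $\rho_m^{-q-1}$ for large $m$, because $T_m\log(1/\rho_m)\to0$. By (3.1.2), $\xi_m$ lies in an $A$-drained cell with probability at most $C_A\rho_m$. Hence, almost surely,

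$$\text{for every }A,\text{ the cell containing }\xi_m\text{ is }A\text{-drained for only finitely many }m.\tag{4.2.2}$$

Fix an outcome for which (4.2.1) and (4.2.2) hold. The sequence $X_n$ is bounded and its steps tend to zero, so its limit points form a connected set, on which $f=\ell$. Let $B$ be the component of $\{f\le\ell\}$ containing this set. Suppose that $f(z)<\ell$ for some $z\in B$.

Let $m$ be large, let $r=r_m$, and let $\varepsilon$ be as in Lemma (4.1). There are points

$$k_0=\xi_m,\ k_1,\ \dots,\ k_l=z$$

of $\mathbf X$ with $\|k_i-k_{i+1}\|\le\varepsilon$ and $f(k_i)\le f(\xi_m)+CT_m$. To obtain them, follow the process from $\xi_m$ until it comes within $\varepsilon$ of $B$, and then continue inside the connected set $B$. The bound on $f$ follows from (4.2.1) and from $\ell\le f(\xi_m)+CT_m$.

Let $Q$ be the cell containing $\xi_m$. Choose $y_0\in\mathbf X[r]$ in the closure of $Q$; then $\|y_0-k_0\|\le\varepsilon$. For $i\ge1$ choose $y_i\in\mathbf X[r]$ within $\varepsilon$ of $k_i$. Join consecutive points $y_i$ by the polygons of Lemma (4.1b). This gives a connected subset of $\mathbf X[r]$.

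The cells whose closures meet this subset are admissible. They are connected with one another through common faces, since the cells whose closures contain a given point are so connected. Each of them lies within $O(\rho_m^{\nu^2})$ of some $k_i$. By Assumption (2.5), each such cell $Q''$ satisfies $f(Q'')\le f(Q)+CT_m$, and a cell $Q'$ whose closure contains $y_l$ satisfies $f(Q')\le f(z)+CT_m$.

But $f(Q)\to\ell>f(z)$ as $m\to\infty$. So for a sufficiently large fixed $A$, the cell $Q$ is $A$-drained for all large $m$. This contradicts (4.2.2). Hence $f=\ell$ on $B$. ∎

(4.3) **Note.** Let $B$ be a regional minimum, at the level $\ell$, of a continuous function $f$ on a compact set $\mathbf X$. Put $M=\{f\le\ell\}$.

(a) If $f$ is differentiable at $x\in B$, its derivative along any segment that starts at $x$ and lies in $\mathbf X$ is non-negative. Otherwise an initial piece of the segment would belong to $B$ and carry smaller values. In particular, points of $B$ interior to $\mathbf X$ are stationary, so for smooth $f$ we recover the conclusion of Theorem (1.2).

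(b) Suppose that $M$ has finitely many components. Then $B$ is open in $M$. Near a point of $B$, therefore, $f$ is equal to $\ell$ or greater, and *every point of $B$ is a local minimum of $f$ on $\mathbf X$*. This covers, for example, all functions whose graphs are definable in an o-minimal structure, however degenerate their stationary points.

(c) In general, components of a compact metric space are intersections of open-and-closed sets. So every neighbourhood of $B$ contains a set $M'\supset B$ that is open and closed in $M$. A point minimizing $f$ on $M'$ is a local minimum of $f$ on $\mathbf X$. Letting the neighbourhood shrink, we see that *$\ell$ belongs to the closure of the set of local minimum values*.

**5. Fabian's sign method.** In this section the gains are standard and $Y_n$ is given by (1.1). All errors are independent, with a common density $g$ of bounded variation. The normal, uniform and Cauchy densities are examples.

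The difference of two errors has the even density $\gamma(t)=\int g(y)g(y+t)\,dy$. We have $0\le\gamma\le\gamma(0)$, $\gamma(0)>0$, and

$$|\gamma(t)-\gamma(0)|\le\sup g\cdot\operatorname{Var}g\cdot|t| .$$

The components of $Y_n$ are conditionally independent, and

$$\mathbf E_nY_n^{(i)}=-\Psi\bigl(R(X_n+c\Delta_i)-R(X_n)\bigr),\qquad \Psi(v)=2\int_0^v\gamma=2\gamma(0)v+O(v^2).\tag{5.0.1}$$

Suppose that $DR$ is Lipschitz. Then the argument of $\Psi$ is $cD^{(i)}R(X_n)+O(c^2)$. Consequently, on any set where $\|DR\|^2\le CH$, the signs follow the function $V=4\gamma(0)R$, with a constant $K$ independent of the stage.

(5.1) **Theorem.** *Let Assumption* (2.1) *hold, let $R$ be the restriction to $\mathbf X$ of a function with Lipschitz derivative, and let $X_n$ be defined by* (2.3.1). *Then all observations are taken in $\mathbf X$, and the conclusion of Theorem* (4.2) *holds for $R$.*

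Proof. The first assertion follows from $c\le\rho$. The derivative $DR$ is bounded on $\mathbf X$. Hence Assumption (2.5) holds with $f=V_m=4\gamma(0)R$ and $\omega(t)=Ct$. ∎

(5.2) **Theorem.** *Let $R\ge0$ have a Lipschitz derivative on $E_q$, and let $X_n$ be defined by* (1.1), *with no steps cancelled. Then with probability one $R(X_n)$ has a finite limit. Almost surely on the event that $X_n$ is bounded, for every sufficiently large integer $k$, the limit points of $X_n$ lie in one regional minimum of the restriction of $R$ to $\{\|x\|\le k\}$. If the sublevel sets of $R$ are bounded, the limit points almost surely lie in one regional minimum of $R$.*

Proof. By Taylor's theorem and (5.0.1),

$$\mathbf E_nR(X_{n+1})-R(X_n)\le-s\sum_iD^{(i)}R(X_n)\,\Psi\bigl(cD^{(i)}R(X_n)+O(c^2)\bigr)+Cs^2 .$$

As in Fabian's proof, a term of the sum can be negative only if $|D^{(i)}R(X_n)|\le Cc$, and then it is $O(c^3)$. So the right side is at most $Cc^2$.

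By (2.2.2), the sum of $c_n^2$ over the stages up to the $m$-th is $O(\rho_mH_m)$. The maximal inequality for non-negative supermartingales shows that, with probability at least $1-C\rho_m$, the process stays in $S=\{R\le H_m\}$ throughout the $m$-th stage.

A non-negative function with Lipschitz derivative satisfies $\|DR\|^2\le CR$. Hence the signs follow $4\gamma(0)R$ on $S$. Apply Theorem (3.1i) to the process in which, during this stage, steps leaving $S$ are cancelled. It coincides with ours as long as ours stays in $S$. So (3.1.1) holds for our process with probability at least $1-C\rho_m$. As in the proof of Theorem (4.2), this gives (4.2.1) for $R$, and with it a finite limit $\ell$.

On the event $\sup\|X_n\|\le k-2\sqrt q$, our process coincides with that of Theorem (5.1) for the ball of radius $k$, driven by the same errors. This proves the second assertion. If the sublevel sets are bounded, then $X_n$ is bounded, and we take $k$ so large that the ball contains $\{R\le\ell\}$. ∎

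**6. Non-differentiable functions and arbitrary errors.** We make two changes in the signs. Both observation points are shifted by the same small random vector, and the comparison is randomized.

Let $U_{n,i}$ have a fixed $C^\infty$ density supported in the unit ball, and let $\eta_{n,i}$ be uniform on $(-2,2)$. These variables and the errors are all independent. During the $m$-th stage, let $Z^{(i)}_{n,-}$ and $Z^{(i)}_{n,+}$ be observations of $R$ at

$$X_n+\rho U_{n,i}\qquad\text{and}\qquad X_n+\rho U_{n,i}+c\Delta_i .$$

Both points lie in $\mathbf X$.

(6.1) **Theorem.** *Let Assumption* (2.1) *hold, and let the errors have an arbitrary common distribution. Define $X_n$ by* (2.3.1) *with*

$$Y_n^{(i)}=\operatorname{sign}\bigl(\eta_{n,i}+\tanh Z^{(i)}_{n,-}-\tanh Z^{(i)}_{n,+}\bigr).\tag{6.1.1}$$

*With the standard gains, the conclusion of Theorem* (4.2) *holds for every Hölder continuous $R$ on $\mathbf X$.*

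*More generally, let $\omega$ be a modulus with $\omega(t)\log(1/t)\to0$ as $t\to0$. Then there are gains of the form* (2.2), *depending only on $\omega$, $\nu$ and $q$, for which the conclusion holds for every $R$ with modulus of continuity $O(\omega)$.*

Proof. Let $\epsilon$ be an error, and put $\varphi(v)=\mathbf E\tanh(v+\epsilon)$. The function $\varphi$ is bounded, strictly increasing and Lipschitz with constant $1$. Hence $f=\varphi(R)$ has the same regional minima as $R$, and inherits its modulus of continuity. As $R$ is bounded, convergence of $f(X_n)$ implies convergence of $R(X_n)$.

On the $2\sqrt q\,\rho_m$-neighbourhood of $\mathbf X_m$ put $V_m(x)=\mathbf Ef(x+\rho_mU)$, where $U$ is distributed as $U_{n,i}$. Differentiating the density of $U$, we find that the first and second derivatives of $V_m$ are $O(\rho_m^{-1})$ and $O(\rho_m^{-2})$. Also $|V_m-f|\le C\omega(\rho_m)$, where $\omega$ is the modulus in question.

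The components of $Y_n$ are conditionally independent. For $|v|\le2$ we have $\mathbf E\operatorname{sign}(\eta_{n,i}+v)=v/2$. Therefore

$$\mathbf E_nY_n^{(i)}=-\tfrac12\bigl(V_m(X_n+c\Delta_i)-V_m(X_n)\bigr)=-\tfrac c2D^{(i)}V_m(X_n)+O(c^2\rho^{-2}).$$

So Assumption (2.5) holds as soon as $\omega(\rho_m^{\nu^2})=O(T_m)$. For the standard gains this is true of every Hölder modulus.

In the general case let $T(\rho)$ be the least power of $2$ that is not smaller than $\max(\rho,\omega(\rho^{\nu^2}))$. Then $T(\rho)\log(1/\rho)\to0$ as $\rho\to0$. We may therefore choose $\rho_m$ successively so small that (2.2.1) holds with $T_m=T(\rho_m)$. Theorem (4.2) completes the proof. ∎

Theorems (5.2), (5.1) and (6.1) give parts (a), (b) and (c) of Theorem (1.4).

**7. Concluding remarks.**

(7.1) *The closure in Note* (4.3c) *cannot be omitted.* Take $\mathbf X=[-1,1]$ and the procedure of Theorem (5.1), and put $T_0=1$. Define $R(0)=0$ and $R(x)=e^{-1/x^2}$ for $x>0$. On $[-2^{-j},-2^{-j-1}]$, $j\ge0$, let $R$ decrease from $T_j$ to $-T_{j+1}$ on the left half and increase to $T_{j+1}$ on the right half. Use for this affine copies of one strictly monotone smooth function that is flat at both ends. Since $T_j2^{jk}\to0$ for every $k$, the function $R$ is $C^\infty$. All its local minimum values are negative.

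Suppose that the $m$-th stage begins at a point $\ge-2^{-m}$. To reach $-2^{-m+1}$, the process must raise $R$ by at least $T_{m-1}/4$, if $m$ is large. Since $T_{m-1}/(T_m\log(1/\rho_m))\to\infty$, Theorem (3.1i) bounds the probability of this by $C\rho_m$.

On the interval $I=[-2^{-m+1},-2^{-m-1})$ we have $R\ge-T_m$. Between any $x\in I$ and $1/m$ we have $R\le R(x)+2T_m$. So, for a fixed $A$, all cells in $[0,1/m]$ are $A$-accessible from each cell $Q\subset I$, and $Z_A(Q)\ge(Cm\rho_m)^{-1}$. By (3.1.2), $\xi_m\in I$ has probability $O(m2^{-m})$.

Outside these two events, the next stage begins at a point $\ge-2^{-m-1}$. Start from $X_1=0$ with a large $m_0$. Then $\liminf X_n\ge0$ with probability close to one. The only regional minimum meeting $[0,1]$ is $\{0\}$. Hence, with probability close to one, $X_n\to0$ and $R(X_n)\to0$, although $0$ is not a local minimum value.

(7.2) *Continuity alone is not enough.* Let $q\ge2$ and let $\mathbf X$ be the unit ball. Consider any procedure, with any memory and randomization. Suppose that for $R_0(x)=\|x\|$ both $X_n$ and the points of observation tend to $0$ almost surely. We show that the procedure fails for some continuous function.

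For all but countably many unit vectors $e$, almost surely no observation of $R_0$ is taken at a point $te$ with $0<t\le1$. Fix such an $e$. The segment $I_j=[2^{-j-1},2^{-j}]e$ then has, almost surely, a positive distance from the set of observed points. Choose $\delta_j\le2^{-j-2}$ so that the open $\delta_j$-neighbourhood of $I_j$ contains an observed point with probability at most $2^{-j-2}$. Let $G$ be the union of these neighbourhoods over $j\ge0$.

Let $d_1(x)$ and $d_2(x)$ be the distances of $x$ from the complement of $G$ and from the segment $[0,e]$. Put $R(0)=0$ and, for $x\neq0$,

$$R(x)=\|x\|\,\frac{d_2(x)-d_1(x)}{d_2(x)+d_1(x)} .$$

This function is continuous and equals $R_0$ outside $G$. With probability at least $\frac12$, the procedure receives the same data from $R$ as from $R_0$, and so $X_n\to0$. But $R(te)=-t$, so $0$ belongs to no regional minimum. Thus the dependence of the gains on the modulus in Theorem (6.1) cannot be removed.

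(7.3) *Unsolved questions.* The abrupt fall of temperature in (2.2.1) is essential to the proof. I do not know whether Theorem (4.2) holds for gains that are exact powers of $n$. The proof also uses the independence of the components of $Y_n$, so it does not cover the version of (1.1) with a common observation of $R(X_n)$. Nor does it cover Fabian's random step lengths. Finally, the exponents in (2.2) were chosen for convenience, and no practical speed of convergence is claimed.

**BIBLIOGRAPHY**

[1] *C. Audet, P.-Y. Bouchet, L. Bourdin:* Convergence towards a local minimum by direct search methods with a covering step, Optim. Lett. 19 (2025).

[2] *K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, S. Zhang:* Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo, Proc. Conference on Learning Theory, 2022.

[3] *D. P. Bertsekas, J. N. Tsitsiklis:* Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (2000), 627–642.

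[4] *P. Bianchi, W. Hachem, S. Schechtman:* Stochastic subgradient descent escapes active strict saddles on weakly convex functions, Math. Oper. Res. 49 (2024).

[5] *A. S. Dalalyan:* Theoretical guarantees for approximate sampling from smooth and log-concave densities, J. R. Stat. Soc. B 79 (2017), 651–676.

[6] *D. Davis, D. Drusvyatskiy, L. Jiang:* Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization, arXiv:2108.11832.

[7] *D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee:* Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020), 119–154.

[8] *P. Diaconis, D. Stroock:* Geometric bounds for eigenvalues of Markov chains, Ann. Appl. Probab. 1 (1991), 36–61.

[9] *Yu. M. Ermoliev, V. I. Norkin, R. J.-B. Wets:* The minimization of semicontinuous functions: mollifier subgradients, SIAM J. Control Optim. 33 (1995), 149–167.

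[10] *V. Fabian:* Stochastic approximation methods, Czechoslovak Math. J. 10 (1960), 123–159.

[11] *S. B. Gelfand, S. K. Mitter:* Recursive stochastic algorithms for global optimization in $\mathbb R^d$, SIAM J. Control Optim. 29 (1991), 999–1018.

[12] *B. Hajek:* Cooling schedules for optimal annealing, Math. Oper. Res. 13 (1988), 311–329.

[13] *K. Karatapanis:* One-dimensional system arising in stochastic gradient descent, arXiv:1802.06760.

[14] *H. J. Kushner, D. S. Clark:* Stochastic Approximation Methods for Constrained and Unconstrained Systems, Springer, 1978.

[15] *J. Li:* Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298.

[16] *P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher:* On the almost sure convergence of stochastic gradient descent in non-convex problems, arXiv:2006.11144.

[17] *M. B. Nevel'son, R. Z. Has'minskii:* Stochastic Approximation and Recursive Estimation, Amer. Math. Soc., 1976.

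[18] *R. Pemantle:* Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990), 698–712.

[19] *J. Qiu, B. Ma, A. Milzarek, J. Zhang:* Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework, arXiv:2608.03001.

[20] *Y. Zhang, P. Liang, M. Charikar:* A hitting time analysis of stochastic gradient Langevin dynamics, Proc. Conference on Learning Theory, 2017.

[21] *Z. Zhou, J. C. Spall:* Blind random search with noisy measurements: almost sure convergence and convergence rates, arXiv:2610.33302.
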